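\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{booktabs}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\pospart}[1]{[#1]^+}
\newcommand{\cs}{c_{\rm s}}
\newcommand{\cf}{c_{\rm f}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Sharp Load Threshold for Freshness over Separated Store-and-Forward Contact Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A store-and-forward satellite keeps a status flow freshest by collecting its update last and forwarding it first. When many flows share the links, most of them cannot be treated this way. We ask how much capacity guarantees that the two transmission orders can be chosen to meet all freshness contracts. We assume disjoint service and feeder windows, a new sample in every slot, room for one update per flow in each window and onboard, and age thresholds covering one collection-and-delivery round. The contracts define a scalar load, and its threshold for link capacities $\cs$ and $\cf$ is $\min\{\cs,\cf,\frac49(\cs+\cf)\}$. Up to this load, a polynomial-time algorithm meets all contracts, given either a constant number of packet times of extra age or one extra packet per slot on each link. Above it, the extra age needed can grow linearly with the number of flows. For equal links the threshold is $8/9$ of capacity. The result also determines, up to a constant, the worst gap of the classical averaging bound for unit-time two-machine flow shops with delays.
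\end{abstract}

\section{Introduction}
\label{sec:introduction}

A store-and-forward satellite gathers updates during a service window and hands them to a gateway during a later feeder window. An update collected early grows older onboard. An update forwarded late leaves the destination relying on its predecessor for longer. The peak age of information (AoI)~\cite{yates} of a flow is therefore a calendar constant plus two offsets, one from each window.

\c{C}{\i}t{\i}r~\cite{citir} formulated freshness feasibility for periodic calendars of this kind. That work solves the status-only problem when each link can carry an update of every flow in a single slot, so that all offsets can be zero. With more flows than packets per slot, the flows compete for positions in both windows. A poor position in one window can then be compensated by a good position in the other.

Deciding whether such trades can satisfy every flow is strongly NP-hard, by the correspondence with flow shops in Section~\ref{subsec:consequences}. An operator, however, can do without an exact decision if a simple test is safe. Averaging the offsets gives a necessary capacity, which we call the load $\rho$. How far below the link capacities must the load be for a schedule to exist, whatever the individual contracts are?

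We answer this question for separated windows, under the assumptions in~\eqref{eq:regime}. Theorem~\ref{thm:main} identifies the threshold as
\begin{equation}
\label{eq:threshold}
C^\star(\cs,\cf)=\min\Bigl\{\cs,\ \cf,\ \tfrac49(\cs+\cf)\Bigr\},
\end{equation}
up to a rounding allowance that does not depend on the number of flows or on the calendar. Proposition~\ref{prop:obstruction} supplies the obstructions, which use only one or two contract classes. The main work is to show that no mixture of contracts is worse. Lemma~\ref{lem:two} handles two classes, Lemma~\ref{lem:fractional} extends it to arbitrary contracts in fractional form, and Lemma~\ref{lem:round} is used to round the result to a schedule.

\section{Related Work}
\label{sec:related}

On a single link, hard age limits lead to pinwheel scheduling, with load $\sum_i1/A_i$ for thresholds $A_i$. Li et al.~\cite{li} construct AoI schedulers up to load $\ln2$, and Kawamura~\cite{kawamura} proved the sharp threshold $5/6$. Jones and Modiano~\cite{jones} use a generalized pinwheel problem for multihop deadlines. These results concern how often a flow is served. Here every flow can be served in every period, and the difficulty lies in the two orders. The outer region of~\cite{citir} does not model this competition, as that paper notes.

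With unit capacities and no stale allowance, our problem is the two-machine flow shop with unit operations and minimum delays. Yu~\cite{yu} gave an averaging lower bound, which Proposition~\ref{prop:necessary} adapts. Yu, Hoogeveen, and Lenstra~\cite{yhl} proved strong NP-hardness, and constant-factor approximations are known~\cite{ageev}. The averaging bound is known to be inexact, but we know of no earlier determination of its worst gap.

For equal links, the fractional problem concerns sums of two dependent uniform random variables. Mao, Wang, and Wang~\cite{mao} show that convex order characterizes sums of three or more uniforms, whereas a mean-one two-point law is a sum of two uniforms only when its spacing is the reciprocal of an integer. Their periodic coupling for those spacings is the starting point of Lemma~\ref{lem:two}. Chaudhary and Khandelwal~\cite{ck} characterize sums of two uniforms by an infinite family of tail inequalities, and show that convex order suffices for densities at most one. Their one-step inequality is the equal-link form of our two-class obstruction. Corollary~\ref{cor:uniform} adds a quantitative statement for all laws: it gives the exact rescalings under which convex order guarantees domination of such a sum.

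We borrow two further tools. Extreme mean-preserving contractions have at most two atoms in each block; this \emph{bi-pooling} structure is due to Kleiner, Moldovanu, and Strack~\cite{kms} and Arieli et al.~\cite{arieli}. Our rounding uses the grouping ideas of Karmarkar and Karp~\cite{kk} and Bohus~\cite{bohus}, and the iterative relaxation of Kir\'aly, Lau, and Singh~\cite{kls}. We prove the versions that we need.

\section{System Model and QoS Requirements}
\label{sec:model}

\subsection{Network and Contact Calendar}

We use the model of~\cite{citir} with $n$ status flows and no event traffic. Slots are indexed by $t\ge0$, and the calendar has period $P$. The service link is available at phases $0,\ldots,S-1$ and the feeder link at phases $\phi,\ldots,\phi+w-1$. They carry at most $\cs$ and $\cf$ packets per available slot, both positive integers. The satellite stores at most $B$ packets, and all queues start empty.

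Every source generates an update at the start of every slot. A packet collected in slot $u$ can be forwarded in a feeder slot $v>u$, and is then delivered at boundary $v+1$. Updates may be discarded at either node. Policies may be randomized and may depend on the past.

\subsection{Freshness Contracts and Their Load}

The age $\Delta_i(t)$ is $t$ minus the newest generation time of flow $i$ held by the destination at boundary $t$. The initial timestamps are finite and nonpositive. Flow $i$ has an integer age threshold $A_i$ and a tolerance $\varepsilon_i\in[0,1)$. Its contract under policy $\pi$ is
\begin{equation}
\label{eq:contract}
V_i^\pi=\limsup_{T\to\infty}\frac1T\,
\mathbb E_\pi\sum_{t=0}^{T-1}\ind\{\Delta_i(t)>A_i\}\le\varepsilon_i .
\end{equation}
The contracts are \emph{feasible} if one policy meets all of them. Throughout, we assume
\begin{equation}
\label{eq:regime}
\begin{gathered}
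S\le\phi,\qquad \phi+w\le P,\\
n\le\min\{\cs S,\ \cf w,\ B\},\\
A_i\ge\phi+w,\qquad P\varepsilon_i\in\mathbb Z\quad\text{for all }i.
\end{gathered}
\end{equation}
The first line separates the windows. The second provides room for one update per flow. The third says that an update collected on generation and forwarded in the same period is fresh on arrival, and that stale allowances are whole numbers of slots per period.

Put $A_0=P+\phi-S$ and define the integer \emph{margin}
\begin{equation}
\label{eq:margin}
m_i=A_i-A_0+P\varepsilon_i .
\end{equation}
With the margins sorted as $m_{(1)}\le\cdots\le m_{(n)}$, the \emph{load} is
\begin{equation}
\label{eq:load}
\rho=\max_{1\le k\le n}\frac{k^2}{m_{(1)}+\cdots+m_{(k)}},
\end{equation}
and $\rho=\infty$ if $m_{(1)}\le0$. It is measured in packets per slot.

\section{Necessary Conditions Under Contention}
\label{sec:necessary}

This section expresses staleness through positions in the two windows and derives restrictions that hold for every policy.

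\subsection{Reduction to Two Orders}

A \emph{timetable} consists of two permutations $(p_i)$ and $(q_i)$ of $0,\ldots,n-1$. Their offsets are
\begin{equation}
\label{eq:offsets}
x_i=\lfloor p_i/\cs\rfloor<S,\qquad y_i=\lfloor q_i/\cf\rfloor<w .
\end{equation}
In every period, the timetable collects the current update of flow $i$ at phase $S-1-x_i$ and forwards it at phase $\phi+y_i$. By~\eqref{eq:regime}, this respects both capacities and the buffer.

\begin{lemma}[Stale Slots and Offsets]
\label{lem:reduction}
For a timetable, let $e_i=\pospart{A_0+x_i+y_i+1-A_i}$.
\begin{enumerate}
\item[(i)] The timetable has $V_i=e_i/P$. It meets the contract of flow $i$ if and only if
\begin{equation}
\label{eq:fit}
x_i+y_i<m_i .
\end{equation}
\item[(ii)] Fix a policy, a sample path, and an integer $\nu\ge0$. There is a timetable such that every flow $i$ is stale at no fewer than $e_i$ of the $P$ boundaries starting at $\nu P+\phi+w$.
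\item[(iii)] If all $\varepsilon_i=0$, the contracts are feasible if and only if some timetable satisfies~\eqref{eq:fit} for every $i$.
\end{enumerate}
\end{lemma}

\subsection{The Averaging Bound}

Any $k$ flows occupy $k$ distinct positions in each order, so their offsets cannot all be small.

\begin{proposition}[Necessary Load Condition]
\label{prop:necessary}
Feasible contracts satisfy
\begin{equation}
\label{eq:harmonic}
\rho\le H\equiv\frac{2\cs\cf}{\cs+\cf}.
\end{equation}
If $\cs\cf$ divides $n$, some feasible contracts have $\rho=H$.
\end{proposition}

A fixed priority list guarantees half of this load. Give the flow with the $k$th smallest margin position $k-1$ in both orders. Its offsets sum to less than $2k/H$, and $m_{(k)}\ge k/\rho$. Hence this timetable works whenever $\rho\le H/2$.

\subsection{Two Obstructions}

\begin{proposition}[One-Class and Two-Class Obstructions]
\label{prop:obstruction}
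Let $d\ge1$ be an integer and let all $\varepsilon_i=0$. If $N_1$ flows have margin at most $d$ and $N_2$ further flows have margin at most $2d$, then feasibility requires
\begin{equation}
\label{eq:obstruction}
N_1\le d\min\{\cs,\cf\},\qquad 2N_1+N_2\le d(\cs+\cf).
\end{equation}
\end{proposition}

\textbf{Example 1.} Let $P=12$, $S=\phi=w=B=n=6$, and $\cs=\cf=1$. Three flows have threshold $16$ and three have threshold $20$, with no stale allowance. The margins are $(4,4,4,8,8,8)$, so $\rho=H=1$. Each flow is feasible alone, both windows can carry all six updates, and~\eqref{eq:harmonic} holds. Nevertheless, the second inequality of~\eqref{eq:obstruction} with $d=4$ reads $9\le8$, so the contracts are infeasible.

\section{The Load Threshold for Arbitrary Contracts}
\label{sec:threshold}

This section shows that the two obstructions determine the threshold. We first treat a capacity ratio of $5:4$, where two terms of~\eqref{eq:threshold} coincide. All other ratios follow by mixing this case with its mirror image.

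\subsection{Two Contract Classes}

Regard the flows as a continuum of mass one. A normalized margin is then a random variable $X$, and the two positions are uniform on $[0,1]$.

\begin{lemma}[Two-Class Coupling]
\label{lem:two}
Let $X$ have mean one. Suppose that it is constant, or that it takes two values $\alpha<\beta$ with $\Pr\{X=\alpha\}\le\alpha$. Then $X$ can be coupled with standard uniform variables $U_1,U_2$ so that
\begin{equation}
\label{eq:two}
\Pr\bigl\{X-\tfrac45U_1-U_2\le\sigma\bigr\}\le30\sigma
\quad\text{for all }\sigma\ge0 .
\end{equation}
\end{lemma}

At $\sigma=0$, \eqref{eq:two} says that almost every flow fits within its margin. For $\sigma>0$, it says that few flows fit only narrowly. This second property keeps the rounding loss independent of $n$.

\subsection{Fractional Timetables and Rounding}

The margin distributions obeying a given load bound form a convex set. Once surplus margin is removed, its extreme points split into blocks with at most two classes. Applying Lemma~\ref{lem:two} to each block gives the following statement.

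\begin{lemma}[Fractional Timetable]
\label{lem:fractional}
Let $b_1,\ldots,b_n$ be real numbers, any $k$ of which sum to at least $k^2$. Let $r_1,r_2\ge1$ and $r_1+r_2\ge9/4$. There are random triples $(\tilde p_i,\tilde q_i,\gamma_i)$ such that
\begin{enumerate}
\item[(a)] the laws of the $\tilde p_i$ sum to Lebesgue measure on $[0,n]$, and so do the laws of the $\tilde q_i$;
\item[(b)] $(\tilde p_i+\gamma_i)/r_1+(\tilde q_i+\gamma_i)/r_2\le b_i$ almost surely;
\item[(c)] $\sum_i\Pr\{\gamma_i\le\sigma\}\le70\sigma$ for all $\sigma\ge0$.
\end{enumerate}
\end{lemma}

Rounding may overload an initial segment of either order. The next lemma lets us choose which segments receive the smallest errors. We will favor those with the least spare capacity.

\begin{lemma}[Rounding with Ranked Prefixes]
\label{lem:round}
Give each flow its own finite set of options, with nonnegative weights $z$ summing to one. Fix two linear orders on the set of all options, and any list $Q_1,Q_2,\ldots$ of prefixes of these orders. In polynomial time, one can select one option per flow so that, for every $j$, at most
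\begin{equation}
\label{eq:round}
z(Q_j)+6\log_2j+12
\end{equation}
selected options lie in $Q_j$.
\end{lemma}

\subsection{The Sharp Threshold}

Define the rounding allowance
\begin{equation}
\label{eq:allowance}
\Lambda=\lceil84/\cs+84/\cf\rceil .
\end{equation}
This is the time needed to send $84$ packets on each link, rounded up to a whole slot. We have not optimized the constant.

\begin{theorem}[Sharp Load Threshold]
\label{thm:main}
Assume~\eqref{eq:regime}, and let $C^\star$ be given by~\eqref{eq:threshold}.
\begin{enumerate}
\item[(i)] If $\rho\le C^\star(\cs,\cf)$, some timetable has $x_i+y_i<m_i+\Lambda$ for all $i$. It meets every contract once the age thresholds are raised by $\Lambda$.
\item[(ii)] If $\cs,\cf\ge2$ and $\rho\le C^\star(\cs-1,\cf-1)$, some timetable meets every contract unchanged.
\item[(iii)] Fix $\cs,\cf$ and $r>C^\star(\cs,\cf)$. There is $\delta>0$ such that, for arbitrarily large $n$, some margins with $\rho\le r$ and all $\varepsilon_i=0$ are infeasible on every calendar satisfying~\eqref{eq:regime}, even after every threshold is raised by $\lfloor\delta n\rfloor$.
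\end{enumerate}
The timetables in (i) and (ii) can be computed in polynomial time.
\end{theorem}

Thus $C^\star$ is the largest load at which the extra age needed stays bounded over all contracts. For equal capacities $c$, it is $8c/9$, while the necessary condition is $\rho\le c$. The allowance can also be charged to the load.

\begin{corollary}[Unchanged Contracts and Capacities]
\label{cor:exact}
Under~\eqref{eq:regime}, the contracts are feasible if $m_{(1)}>\Lambda$ and
\begin{equation}
\label{eq:admit}
\rho\le\bigl(1-\Lambda/m_{(1)}\bigr)\,C^\star(\cs,\cf).
\end{equation}
\end{corollary}

\subsection{Flow Shops and Sums of Uniforms}
\label{subsec:consequences}

In the unit-time two-machine flow shop, job $i$ takes one slot on each machine and must wait at least $l_i\in\mathbb Z_{\ge0}$ slots between them. For a target makespan $T$, let its operations occupy slots $p_i$ and $T-1-q_i$. The delay constraint is
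\begin{equation}
\label{eq:shop}
p_i+q_i<T-1-l_i .
\end{equation}
Replacing the $p_i$ and $q_i$ by their ranks preserves this inequality. It is therefore~\eqref{eq:fit} with unit capacities and $m_i=T-1-l_i$. In particular, feasibility is strongly NP-hard by~\cite{yhl} and Lemma~\ref{lem:reduction}(iii), already for $S=\phi=w=B=n$ and $P=2n$.

For $l_1\ge\cdots\ge l_n$, Yu's lower bound on the optimal makespan is
\[
{\rm LB}=\max_{1\le k\le n}\Bigl\lceil k+1+\frac{l_1+\cdots+l_k}{k}\Bigr\rceil .
\]

\begin{corollary}[Worst Gap of the Averaging Bound]
\label{cor:shop}
Every $n$-job instance has a schedule of makespan at most ${\rm LB}+\lceil n/8\rceil+168$. If $8$ divides $n$, some instance has optimal makespan at least ${\rm LB}+n/8$.
\end{corollary}

The continuous problem needs no allowance. Write $X\le_{\rm cx}2U$ if $\mathbb Ef(X)\le\mathbb Ef(2U)$ for every convex $f$, where $U$ is standard uniform.

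\begin{corollary}[Domination of Two Uniforms]
\label{cor:uniform}
For $r_1,r_2>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every $X\le_{\rm cx}2U$ can be coupled with standard uniforms $U_1,U_2$ so that $U_1/r_1+U_2/r_2\le X$ almost surely.
\item[(b)] $\min\{r_1,r_2\}\ge1$ and $r_1+r_2\ge9/4$.
\end{enumerate}
In particular, $U_1+U_2\le\frac98X$ can always be arranged, and $9/8$ is the least such constant.
\end{corollary}

\section{Numerical Examples and Deployment Implications}
\label{sec:numerical}

The values in this section are direct evaluations of the formulas above.

\subsection{Dividing Capacity Between the Links}

Table~\ref{tab:capacity} illustrates two consequences of~\eqref{eq:threshold}. For a fixed total capacity, all splits between $4:5$ and $5:4$ give the same threshold, and all others give less. For a fixed slower link, upgrading the faster link raises the threshold only until it is $25\%$ faster. The necessary bound $H$ shows neither effect.

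\begin{table}[t]
\centering
\caption{Load bounds in packets per slot}
\label{tab:capacity}
\begin{tabular}{cccc}
\toprule
$(\cs,\cf)$ & Priority list, $H/2$ & Threshold, $C^\star$ & Necessary, $H$\\
\midrule
$(16,16)$ & $8$ & $14.22$ & $16$\\
$(18,18)$ & $9$ & $16$ & $18$\\
$(16,20)$ & $8.89$ & $16$ & $17.78$\\
$(16,32)$ & $10.67$ & $16$ & $21.33$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Provisioning a Deployment}

Let $P=6000$, $S=w=600$, $\phi=3000$, and $n=B=7200$, with equal capacities $c$. Half of the flows have threshold $8700$ and half have threshold $9000$, with no stale allowance. The margins are $300$ and $600$, so $\rho=16$.

Carrying one update per flow needs $c\ge12$, and the averaging bound needs $c\ge16$. Proposition~\ref{prop:obstruction} raises the requirement to $c\ge18$. The fixed priority list needs $c\ge24$. Theorem~\ref{thm:main} certifies $c=19$ without changing any contract, and $c=18$ with ten slots of extra age. These two certificates remain valid if the contracts are replaced by any others that satisfy~\eqref{eq:regime} and have load at most $16$.

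\section{Conclusion}
\label{sec:conclusion}

For separated windows, the load that guarantees freshness is $\min\{\cs,\cf,\frac49(\cs+\cf)\}$, up to a bounded age allowance or one extra packet per slot on each link. Although exact feasibility is NP-hard, one-class and two-class contracts already determine this threshold.

The result relies on~\eqref{eq:regime} and on a new sample being available in every slot. It does not cover overlapping windows, competing event traffic, or a buffer too small for one update per flow. We also do not know whether the allowance $\Lambda$ in Theorem~\ref{thm:main}(i) can be replaced by zero.

\appendices
\section{Proofs for the Necessary Conditions}

\subsection{Proof of Lemma~\ref{lem:reduction}}

\begin{IEEEproof}
(i) An update of flow $i$ has age $\phi-S+x_i+y_i+2\le\phi+w\le A_i$ on delivery. It is the newest delivered update for $P$ boundaries, at the last of which its age is $A_0+x_i+y_i+1$. Exactly $e_i$ of these boundaries are stale. The inequality $e_i\le P\varepsilon_i$ is equivalent to~\eqref{eq:fit}.

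(ii) Rank the flows by their last collection in slots up to $\nu P+S-1$, latest first. Put flows without such a collection last, and break ties arbitrarily. Call the ranks $p_i\in\{0,\ldots,n-1\}$. Flow $i$ is not collected in the final $x_i$ slots of this service window, since otherwise those slots would carry $p_i+1>\cs x_i$ packets.

Likewise, let $q_i$ rank the flows by their first forwarding in slots from $(\nu+1)P+\phi$ onward, earliest first, with flows never forwarded again placed last. Flow $i$ is not forwarded in the first $y_i$ slots of that feeder window.

A packet of flow $i$ delivered by boundary $(\nu+1)P+\phi+y_i$ was therefore forwarded before slot $(\nu+1)P$. It was collected, and hence generated, by slot $\nu P+S-1-x_i$. The initial timestamp is no later than this. Thus every boundary $t$ with
\[
\nu P+S-x_i+A_i\le t\le(\nu+1)P+\phi+y_i
\]
is stale. There are $e_i$ such boundaries. They lie in the stated range because $x_i<S$, $y_i<w$, and $A_i\ge\phi+w$.

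(iii) Sufficiency is (i). If every timetable has some $e_i\ge1$, then (ii) gives $\sum_iV_i^\pi\ge1/P$ for every policy.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:necessary}}

\begin{IEEEproof}
For a positive integer $c$, the residues of $0,\ldots,k-1$ modulo $c$ have mean at most $(c-1)/2$. Hence
\[
\sum_{p=0}^{k-1}\Bigl(\lfloor p/c\rfloor+\frac12\Bigr)\ge\frac{k^2}{2c},
\]
with equality when $c$ divides $k$. Every timetable thus has $\sum_{i\in J}(x_i+y_i+1)\ge k^2/H$ for each set $J$ of $k$ flows. The ranges in Lemma~\ref{lem:reduction}(ii) are disjoint, so averaging over $\nu$ gives
\[
P\sum_{i\in J}V_i^\pi\ge\sum_{i\in J}(A_0-A_i)+\frac{k^2}{H}.
\]
Feasibility implies $\sum_{i\in J}m_i\ge k^2/H$, which is~\eqref{eq:harmonic}.

For equality, take $p_i=q_i=i-1$, $\varepsilon_i=0$, and $m_i=x_i+y_i+1$. These contracts are feasible, and their margins sum to $n^2/H$ when $\cs\cf$ divides $n$.
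\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:obstruction}}

\begin{IEEEproof}
By Lemma~\ref{lem:reduction}(iii), some timetable satisfies~\eqref{eq:fit}. Each flow of the first group has both $x_i<d$ and $y_i<d$. Each flow of the second has at least one of these properties. At most $d\cs$ flows have $x_i<d$, and at most $d\cf$ have $y_i<d$.
\end{IEEEproof}

\section{Proofs for the Load Threshold}

\subsection{Proof of Lemma~\ref{lem:two}}

\begin{IEEEproof}
If $X=1$, take $U_2=1-U_1$. The difference in~\eqref{eq:two} is then $U_1/5$, and the bound holds.

Otherwise, put $\omega=\Pr\{X=\alpha\}\in(0,1)$ and
\[
d=\beta-\alpha,\qquad d_1=\omega d,\qquad d_2=(1-\omega)d .
\]
The mean condition gives $\alpha=1-d_2$, so $\omega\le\alpha$ gives $d\le1$. Write $1=Jd+r$ with an integer $J\ge1$ and $0\le r<d$. Then
\[
\alpha=(J-1)d+d_1+r,\qquad \omega=Jd_1+\omega r .
\]

We construct a set $G\subseteq[0,\alpha]$ of length $\omega$, which will carry the class $\alpha$. Begin with the periodic set
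\[
G_0=[0,\alpha]\cap\bigcup_{j\ge0}[jd,\ jd+d_1].
\]
Its length is $Jd_1+\pospart{r-d_2}$, so the missing length is $e=\omega r-\pospart{r-d_2}$. Let $r'=\min\{r,d_2\}$. If $r\le d_2$, then $e=\omega r'$. If $r>d_2$, then $e=(1-\omega)(d-r)$, which lies between $0$ and $(1-\omega)d_1=\omega r'$. In both cases, $0\le e\le\omega r'$.

Set $u_0=(J-1)d+d_1+r'$. The interval $(u_0-r',u_0)$ lies in $[0,\alpha]\setminus G_0$. We may therefore take
\[
G_1=(u_0-e,u_0),\qquad G=G_0\cup G_1 .
\]
Since $d_1+r'\le d$, the inequality of arithmetic and geometric means yields
\begin{equation}
\label{eq:quarter}
e\le\frac{d_1r'}{d}\le\frac{d_1r'}{d_1+r'}\le\frac{d_1+r'}4\le\frac{u_0}4 .
\end{equation}

Let $U_2$ be standard uniform and let $Z=\alpha-U_2$, which is uniform on $[-d_2,\alpha]$. Set $X=\alpha$ if $Z\in G$ and $X=\beta$ otherwise. Then $X$ has the required law. The variable $Y=X-U_2$ equals $Z$ when $Z\in G$ and $Z+d$ otherwise. It is nonnegative and has density at most two. Its distribution function $F$ satisfies, for $u\ge0$,
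\[
\begin{aligned}
F(u)&=\Pr\{Z\le u-d\}+|G\cap(u-d,u]|\\
&\le\pospart{u-d_1}+\min\{u,d_1\}+|G_1\cap[0,u]|\\
&=u+|G_1\cap[0,u]| .
\end{aligned}
\]
Here we used that $G_0\subseteq[0,\infty)$ meets an interval of length $d$ in length at most $d_1$. By~\eqref{eq:quarter},
\[
\frac{5u}4-F(u)\ge
\begin{cases}
u/4,&u\le u_0-e,\\
3(u_0-u)/4,&u_0-e\le u\le u_0,\\
(u-u_0)/4,&u\ge u_0 .
\end{cases}
\]
As $F$ is continuous, $U_1=F(Y)$ is standard uniform, and
\[
X-\tfrac45U_1-U_2=Y-\tfrac45F(Y)\ge\tfrac15\min\{Y,|Y-u_0|\}.
\]
The right side is at most $\sigma$ only when $Y$ lies in a set of length at most $15\sigma$. The density bound proves~\eqref{eq:two}.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:fractional}}

\begin{IEEEproof}
\emph{Removing surplus.} Replace each $b_i$ by $\min\{b_i,L\}$, choosing $L$ so that the sum becomes $n^2$. Suppose that $k_0$ entries are below $L$. The sum of the $k$ smallest entries is unchanged for $k\le k_0$. It is affine in $k$ on $[k_0,n]$ and at least $k^2$ at both ends, hence throughout by convexity. Lowering the $b_i$ only strengthens (b), so we may assume $\sum_ib_i=n^2$.

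\emph{Extreme points.} Let $\xi_1<\cdots<\xi_N$ be the distinct values of the $b_i$. For $\mu\in\mathbb R_{\ge0}^N$, put
\[
M_j=\sum_{l\le j}\mu_l,\qquad W_j=\sum_{l\le j}\mu_l\xi_l .
\]
The conditions
\begin{equation}
\label{eq:convexset}
M_N=n,\quad W_N=n^2,\quad W_j\ge M_j^2\ \ (0\le j\le N)
\end{equation}
define a compact convex set. It contains the vector of multiplicities of the $b_i$. That vector is therefore a finite convex combination of extreme points.

Fix an extreme point $\mu$. The indices with $W_j=M_j^2$ include $0$ and $N$, and they cut $\{1,\ldots,N\}$ into consecutive blocks. Suppose that a block had three positive weights. Some nonzero perturbation of these weights would preserve their sum and their first moment. It would preserve every equality in~\eqref{eq:convexset}, and small multiples of either sign would preserve the strict inequalities and nonnegativity. This contradicts extremality, so each block has at most two positive weights.

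Consider a block of mass $\ell>0$, preceded by total mass $t$. Its first moment is $(t+\ell)^2-t^2$. Draw $\xi$ from the block with probabilities $\mu_j/\ell$. Then $X=(\xi-2t)/\ell$ has mean one. If $X$ has two values, and the smaller value $\alpha$ has probability $\omega$, then~\eqref{eq:convexset} at the corresponding index gives
\[
t^2+\omega\ell(2t+\ell\alpha)\ge(t+\omega\ell)^2 .
\]
This is $\alpha\ge\omega$, so Lemma~\ref{lem:two} applies.

\emph{The ratio $5:4$.} Give the coupling of Lemma~\ref{lem:two} total mass $\ell$, and set $p=t+\ell U_1$ and $q=t+\ell U_2$. The unused margin is
\[
g=\xi-\tfrac45p-q=\tfrac15t+\ell\bigl(X-\tfrac45U_1-U_2\bigr).
\]
Sum these measures over the blocks. The intervals $[t,t+\ell]$ tile $[0,n]$, so both $p$ and $q$ have Lebesgue marginal on $[0,n]$.

We bound the mass of $\{g\le\sigma\}$. Blocks with $t>5\sigma$ contribute nothing. Blocks with $t+\ell\le5\sigma$ have total mass at most $5\sigma$. At most one block remains, and it contributes at most $\ell\cdot30\sigma/\ell$. The total is at most $35\sigma$.

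These properties survive the convex combination of extreme points. The resulting mass at each value $\xi_j$ is its multiplicity. Dividing that part of the measure equally among the indices with $b_i=\xi_j$ gives one random pair $(p,q)$ per index. Its unused margin $g_i$ satisfies
\begin{equation}
\label{eq:gap}
\sum_i\Pr\{g_i\le\sigma\}\le35\sigma .
\end{equation}

\emph{Other ratios.} Let $\theta=\min\{1,4(r_1-1)\}$. Then $1+\theta/4\le r_1$ and $1+(1-\theta)/4\le r_2$. Using an independent coin, set $(u_i,v_i)=(\frac45p,q)$ with probability $\theta$, and $(u_i,v_i)=(q,\frac45p)$ otherwise. In either case, $u_i+v_i+g_i=b_i$.

The summed law of the $u_i$ has density at most $\frac54\theta+1-\theta\le r_1$. Its cumulative function $F_1$ is thus continuous, with $F_1(u)\le r_1u$ for $u\ge0$. Similarly, $F_2(v)\le r_2v$ for the $v_i$. Define
\[
\tilde p_i=F_1(u_i),\qquad \tilde q_i=F_2(v_i),\qquad \gamma_i=g_i/2 .
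\]
Continuity of $F_1$ and $F_2$ gives (a), and~\eqref{eq:gap} gives (c). Since $g_i>0$ almost surely and $r_1,r_2\ge1$, the left side of (b) is at most $u_i+v_i+g_i$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{IEEEproof}
We change the weights in stages. A flow is finished when one of its options has weight one. Suppose that $f\ge1$ flows are unfinished. Restrict both orders and all prefixes to their options, which have total weight $f$.

In each order, and for each integer $l\ge1$ with $6l<f$, mark the longest prefix of weight at most $6l$. Also mark $Q_j$ for every $j\le f/6$. Fewer than $f/2$ sets are marked. Consider the polytope of nonnegative weights that preserve the total of each flow and of each marked set, and move to one of its vertices.

The number of positive weights at a vertex is at most $f$ plus the number of marked sets. Every flow has a positive weight, and an unfinished flow has at least two. Hence fewer than $f/2$ flows remain unfinished. If $f<6$, nothing is marked and the stage finishes all flows.

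One stage raises the weight of any prefix by at most six. Indeed, let $l\ge1$ be least such that its weight is at most $6l$. If $6l<f$, it lies in a marked prefix whose weight stays at most $6l$. Otherwise its new weight is at most $f\le6l$.

The weight of $Q_j$ changes only in stages with $f<6j$. There are at most $\lceil\log_2j\rceil+1$ such stages, which proves~\eqref{eq:round}. Each stage solves one linear program.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{IEEEproof}
(i) Apply Lemma~\ref{lem:fractional} with $b_i=C^\star m_i$, $r_1=\cs/C^\star$, and $r_2=\cf/C^\star$. Its hypotheses follow from $\rho\le C^\star$ and~\eqref{eq:threshold}. Almost surely, $\gamma_i>0$ and
\begin{equation}
\label{eq:fracfit}
(\tilde p_i+\gamma_i)/\cs+(\tilde q_i+\gamma_i)/\cf\le m_i .
\end{equation}
The options of flow $i$ are the pairs $(a,a')\in\{0,\ldots,n-1\}^2$ with $a/\cs+a'/\cf<m_i$. Weight them by the law of
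\[
\bigl(\min\{n,\lceil\tilde p_i+\gamma_i\rceil\}-1,\
\min\{n,\lceil\tilde q_i+\gamma_i\rceil\}-1\bigr),
\]
which is an option by~\eqref{eq:fracfit}.

Order all options once by $a$ and once by $a'$. For $1\le k<n$, the sets $\{a<k\}$ and $\{a'<k\}$ are prefixes. The \emph{slack} of such a prefix is $k$ minus its weight. By Lemma~\ref{lem:fractional}(a), the slack of $\{a<k\}$ equals
\[
\sum_i\Pr\{\tilde p_i\le k<\tilde p_i+\gamma_i\}\ge0 .
\]

We show that few prefixes have small slack. Fix an integer $\sigma\ge1$, and suppose that $k\ge2\sigma$ and $\{a<k\}$ has slack at most $\sigma$. The total mass with $\tilde p_i\in(k-2\sigma,k]$ is $2\sigma$. At least $\sigma$ of it has $\tilde p_i+\gamma_i\le k$, and hence $\gamma_i<2\sigma$. By Lemma~\ref{lem:fractional}(c), the total mass with $\gamma_i<2\sigma$ is at most $140\sigma$. Each value of $\tilde p_i$ lies in at most $2\sigma$ of these intervals. There are therefore at most $280\sigma$ such values of $k$. Including $k<2\sigma$ and both orders, at most $564\sigma$ prefixes have slack at most $\sigma$.

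Sort the $2(n-1)$ slacks as $s_1\le s_2\le\cdots$. Taking $\sigma=\lfloor s_j\rfloor+1$ gives $s_j+1\ge j/564$, and so
\begin{equation}
\label{eq:lp}
\sum_{l=1}^j(s_l+1)\ge\frac{j^2}{1128}\qquad\text{for every }j .
\end{equation}
Condition~\eqref{eq:lp} is equivalent to one linear inequality in the weights for each set of $j$ prefixes. A violated inequality can be found by sorting. We have shown that this linear program is feasible, and it has at most $n^3$ variables. A solution can thus be computed in polynomial time.

Take any solution and list its prefixes $Q_1,Q_2,\ldots$ by increasing slack. By~\eqref{eq:lp}, $s_j\ge j/1128-1$. After applying Lemma~\ref{lem:round}, the number of selected options in $Q_j$ exceeds its value of $k$ by at most
\[
6\log_2j+13-j/1128<84 .
\]
The left side is concave in $j$, with maximum below $83.9$ at $j=6768/\ln2$.

Let $(a_i,a_i')$ be the selected options. Let $p_i$ and $q_i$ be the ranks of flow $i$, starting from zero, when the flows are sorted by $a_i$ and by $a_i'$. Taking $k=a_i+1$ gives $p_i\le a_i+84$; this is trivial if $a_i=n-1$. Likewise, $q_i\le a_i'+84$. Therefore
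\[
x_i+y_i\le\frac{a_i+84}{\cs}+\frac{a_i'+84}{\cf}<m_i+\Lambda .
\]

(ii) Obtain~\eqref{eq:fracfit} with capacities $\cs-1$ and $\cf-1$. Now let the options of flow $i$ be the pairs $(x,y)\in\{0,\ldots,n-1\}^2$ with $x+y<m_i$. Weight them by the law of
\[
\bigl(\lfloor\tilde p_i/(\cs-1)\rfloor,\ \lfloor\tilde q_i/(\cf-1)\rfloor\bigr),
\]
which is an option because $\gamma_i>0$. These weights $z$ solve the following linear program: each flow has total weight one, each value of $x$ has weight at most $\cs-1$, and each value of $y$ has weight at most $\cf-1$.

We round as in~\cite{kls}. Move to a vertex and permanently fix all weights equal to zero or one. If fractional weights remain, delete a slot constraint whose fractional weights satisfy $\sum(1-z)<2$, and repeat. The final count in a deleted constraint exceeds its bound by less than two, and hence by at most one.

Such a constraint always exists. Suppose that $N$ fractional weights belong to $f$ flows, and that $R$ slot constraints remain. The values $1-z$ of these weights sum to $N-f$, and each weight occurs in at most two slot constraints. If no constraint can be deleted, then $R\le N-f$. At a vertex, the $f+R$ constraint rows have rank $N$ on the fractional weights. Thus $R=N-f$, these rows are independent, and every fractional weight occurs in both a service constraint and a feeder constraint. But then the service rows and the flow rows have the same sum, a contradiction.

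We end with one option per flow, with at most $\cs$ flows for each $x$ and at most $\cf$ for each $y$. Sorting by $x$ and by $y$ gives a timetable whose offsets are no larger. It satisfies~\eqref{eq:fit}.

(iii) For a large integer $d$, consider two families with zero tolerances. The first has $n=d\min\{\cs,\cf\}+1$ flows of margin $d$. The second has $N=\lfloor d(\cs+\cf)/3\rfloor+1$ flows of margin $d$ and $N$ flows of margin $2d$. Both violate~\eqref{eq:obstruction}.

Fix $\theta\in(0,1)$. Keep the numbers of flows, but replace $d$ in the margins by $d'=\lceil(1-\theta)d\rceil$. The first family now has load $n/d'$. In the second, the ratio in~\eqref{eq:load} is $k/d'$ for $k\le N$ and $k^2/(d'(2k-N))$ for $k\ge N$. It increases with $k$, so the load is $4N/(3d')$. As $d\to\infty$, the two loads tend to
\[
\frac{\min\{\cs,\cf\}}{1-\theta}
\qquad\text{and}\qquad
\frac{4(\cs+\cf)}{9(1-\theta)} .
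\]
For small $\theta$, one of these limits is below $r$. That family still violates~\eqref{eq:obstruction} after all margins are raised by $d-d'$. Both $d-d'$ and the number of flows grow linearly in $d$, which gives $\delta$.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:exact}}

\begin{IEEEproof}
The integers $m_i-\Lambda$ are at least $(1-\Lambda/m_{(1)})m_i$, so their load is at most $C^\star$. The construction in Theorem~\ref{thm:main}(i) uses only the margins and capacities. Applied to $m_i-\Lambda$, it gives~\eqref{eq:fit}.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:shop}}

\begin{IEEEproof}
Let $T={\rm LB}+\lceil n/8\rceil$. The $k$ smallest margins $T-1-l_i$ sum to at least $k^2+kn/8\ge9k^2/8$. Hence $\rho\le8/9=C^\star(1,1)$. Theorem~\ref{thm:main}(i) gives~\eqref{eq:shop} with $T+168$ in place of $T$.

For $n=8t$, take $4t$ jobs of delay $6t$ and $4t$ jobs of delay zero. The expression inside the ceiling in ${\rm LB}$ is at most $10t+1$ for $k\le4t$. On $[4t,8t]$ it is the convex function $k+1+24t^2/k$. Thus ${\rm LB}=11t+1$.

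Suppose that~\eqref{eq:shop} holds with $T=12t$. Every delayed job has both $p_i<6t-1$ and $q_i<6t$, and every other job has at least one of these properties. This requires $12t$ positions, but only $12t-1$ exist. The optimum is therefore at least $12t+1={\rm LB}+n/8$.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:uniform}}

\begin{IEEEproof}
Let $Q$ be the quantile function of $X$. By the standard quantile form of convex order, $X\le_{\rm cx}2U$ if and only if $\int_0^tQ\ge t^2$ on $[0,1]$, with equality at $t=1$. Such an $X$ takes values in $[0,2]$.

Assume (b). The numbers $b_i=n^2\int_{(i-1)/n}^{i/n}Q$ satisfy the hypothesis of Lemma~\ref{lem:fractional}. For an independent uniform index $I$, consider $(b_I,\tilde p_I,\tilde q_I)/n$. Its last two coordinates are standard uniform, and its first converges in law to $X$. It lies in the compact subset of $[0,2]\times[0,1]^2$ defined by $u_1/r_1+u_2/r_2\le x$. Any subsequential weak limit is the required coupling.

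Assume (a). Taking $X=1$ gives $r_1,r_2\ge1$. Next, let $X$ equal $2/3$ or $4/3$ with equal probabilities; it satisfies the quantile condition. Both events $\{U_j\le2r_j/3\}$, $j=1,2$, occur when $X=2/3$, and at least one occurs when $X=4/3$. Taking expectations gives $3/2\le2(r_1+r_2)/3$, that is, $r_1+r_2\ge9/4$.
\end{IEEEproof}

\end{document}
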